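# Pinwheel crystallization by exact orthogonality of single-wavelength cortical maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of the visual cortex couple orientation preference (OP) and ocular dominance (OD) by rewarding right angles between their contour lines. We ask when this rule can hold exactly. We consider nonconstant maps that each have a single wavelength, i.e. solve a Helmholtz equation on the whole plane. We prove that if their contours are perpendicular throughout a neighborhood of one pinwheel, the maps form either a Bessel rosette with no other pinwheel or one of four crystals. The crystals exist only when the squared ratio of OP to OD wavelength is 2, 3, 2/5 or 3/7. Neither periodicity, boundedness nor a finite set of modes is assumed. In amplitude equations with a sufficiently strong right-angle coupling, the first two crystals are linearly stable without any bias toward one eye.

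---

In cats and monkeys, lines of equal orientation preference (OP) tend to cross the borders of ocular dominance (OD) columns at right angles [1]. Pinwheels, the point defects of the OP map, tend to lie near the peaks of the OD map [2]. The ice-cube model of Hubel and Wiesel realizes the right angles perfectly, but it consists of two systems of stripes and has no pinwheels [3]. Reichl, Löwel and Wolf used the right-angle rule to motivate a coupling energy. They showed that this energy stabilizes pinwheel crystals when one eye dominates [4]. Later work treated other energies and, numerically, unequal wavelengths, and for two coupled maps it again found an OD bias to be required [5,6]. Ref. [5] also reports a crystal whose intersection angles along the OD borders become perpendicular at one value of the bias. Liu and Robinson listed the compatible map topologies, assuming periodicity and maximal symmetry [7]. To our knowledge, however, it has not been asked which maps satisfy the rule on all of their contours.

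Here we answer this question for maps of a single wavelength, the class that arises at leading order near a pattern forming instability. We eliminate the OP field and obtain an overdetermined system for the OD field alone, which we solve by continuation into the complex domain. One exactly perpendicular pinwheel turns out to force either rotational symmetry or one of four crystals, each with its own wavelength ratio. We then show that strong coupling stabilizes two of the crystals in the amplitude equations at zero bias.

As in Ref. [4], OP is a complex field $z(\mathbf x)$ with preferred orientation $\theta=\frac12\arg z$, and OD is a real field $o(\mathbf x)$. A pinwheel is an isolated zero of $z$. A bias adds a constant to $o$. This does not change the family of contours, so we subtract it. Maps with wavelengths $\Lambda_z=2\pi/k$ and $\Lambda_o=2\pi/q$ then satisfy

$$\Delta z+k^2z=0,\qquad \Delta o+q^2o=0\qquad\text{on }\mathbb R^2. \tag{1}$$

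Ref. [4] starts from powers of $|\nabla o\cdot\nabla\theta|$ and passes to $|\nabla z\cdot\nabla o|^4$, which also penalizes gradients of the selectivity $|z|$. We keep the angle rule itself, in the polynomial form

$$T=(\mathbf j\cdot\nabla o)^2,\qquad \mathbf j=\operatorname{Im}(\bar z\nabla z)=2|z|^2\nabla\theta . \tag{2}$$

We call a solution of Eq. (1) *perpendicular* if $o\not\equiv0$, $\mathbf j\not\equiv0$, and $T=0$ on some nonempty open set. By analyticity $T$ then vanishes everywhere. The property is preserved by Euclidean motions, by multiplying $o$ by a nonzero real constant, and by $z\to az+b\bar z$ with $|a|\ne|b|$. Pairs related by these operations are called equivalent.

Our main result is the following. *Suppose $(z,o)$ is perpendicular, and either $z$ has a pinwheel or $o$ is bounded. Then the pair is equivalent to one of these:*

(a) *Stripes*, for any $k,q$. Here $o=\cos qx$ and $z=f(x)Z(y)$, with $f$ real, $f_{xx}=-\lambda f$ and $Z_{yy}=(\lambda-k^2)Z$. There is no pinwheel.

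(b) *A rosette*, for any $k,q$. In polar coordinates, $o=J_0(qR)$ and $z=J_n(kR)e^{in\varphi}$ with an integer $n\ge1$. There is exactly one pinwheel.

(c) *The square crystal*, for $q^2=2k^2$:
$$o=\sin kx\,\sin ky,\qquad z=\cos kx+i\cos ky .$$

(d) *The triangular crystal*, for $q^2=3k^2$:
$$o=\sum_{m=1}^3\sin(\mathbf q_m\cdot\mathbf x),\qquad z=\sum_{m=1}^3e^{i\mathbf k_m\cdot\mathbf x}.$$
Here $|\mathbf k_m|=k$, $\sum\mathbf k_m=0$, and $\mathbf q_1=\mathbf k_2-\mathbf k_3$ with its cyclic permutations.

(e) *A fractured crystal* $(oz_*,o)$, where $(z_*,o)$ is the square or the triangular crystal. These have $q^2=2k^2/5$ and $q^2=3k^2/7$, respectively.

The individual fields are familiar. The OP patterns in (c) and (d) are standard planforms [8], and the products in (e) are instances of Weyl's character formula. What is new is that they pair up exactly and that the list is complete.

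We first verify the examples. By Eq. (1) the current $\mathbf j$ is divergence free, so it has a stream function, $\mathbf j=(\psi_y,-\psi_x)$, as in optics [9]. The rule $T=0$ says that $\nabla\psi$ and $\nabla o$ are parallel. Writing $z=u+iv$ and $\mathbf j=u\nabla v-v\nabla u$ gives

$$\Delta\psi=-2(u_xv_y-u_yv_x),\qquad 2\nabla\psi\cdot\nabla z=z\,\Delta\psi . \tag{3}$$

Cases (a) and (b) clearly obey the rule. In (c) one finds $\psi=o$, and in (d) $\psi=\pm o/\sqrt3$. For these two crystals Eq. (3) gives $2\nabla o\cdot\nabla z_*=-q^2oz_*$. Hence $oz_*$ again has a single wavelength, with $k^2$ raised by $2q^2$. Its current is $o^2$ times that of $z_*$. This proves the rule for (e), with $\psi\propto o^3$.

To prove completeness we choose units with $q=2$ and set

$$\nu=k^2/4,\quad \xi=x+iy,\quad\eta=x-iy,\quad p=o_\xi,\quad P=|p|^2,\quad s=o^2/P .$$

Then $o_{\xi\eta}=-o$ and $z_{\xi\eta}=-\nu z$. We begin by showing that either hypothesis makes *$s$ unbounded*. If $s$ is bounded, then $|\nabla o|\ge C|o|$ for some $C>0$. So $|o|$ grows exponentially along a gradient line, and $o$ is unbounded.

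Now let the origin be a pinwheel. For each $\tau\in[0,\pi)$, the function $\operatorname{Im}(e^{-i\tau}z)$ is a nonzero Helmholtz solution vanishing there. Its zero set therefore contains a smooth arc ending at the origin [10]. Near the origin these arcs are distinct, and by the rule each is a gradient line of $o$.

Suppose that $\nabla o(0)\neq0$ or $o(0)=0$. The leading Taylor term of $o-o(0)$ is then harmonic, say $R^n\cos n\varphi$ with $n\ge1$. After a change of time, the gradient flow is

$$dR/dt=R\,[\cos n\varphi+O(R)],\qquad d\varphi/dt=-\sin n\varphi+O(R).$$

Its equilibria on $R=0$ are $2n$ hyperbolic saddles. Only $2n$ gradient lines can thus reach the origin with a definite tangent, a contradiction. Every pinwheel is therefore a critical point with $o\neq0$, and $s$ is unbounded near it.

Next we eliminate $z$. The second of Eqs. (3) and its $\xi$ derivative read

$$\psi_\eta z_\xi+\psi_\xi z_\eta=\psi_{\xi\eta}z,\qquad \psi_\eta z_{\xi\xi}=(\psi_{\xi\xi\eta}+\nu\psi_\xi)z-\psi_{\xi\xi}z_\eta . \tag{4}$$

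The same holds with $\xi$ and $\eta$ interchanged. One more derivative gives

$$\psi_{\eta\eta}z_{\xi\xi}+\psi_{\xi\xi}z_{\eta\eta}=(\psi_{\xi\xi\eta\eta}+2\nu\psi_{\xi\eta})z .$$

Multiplying by $\psi_\xi\psi_\eta$ and using Eqs. (4), we obtain

$$\psi_\xi\psi_\eta(\psi_{\xi\xi\eta\eta}+2\nu\psi_{\xi\eta})+\psi_{\xi\xi}\psi_{\eta\eta}\psi_{\xi\eta}=\psi_\xi\psi_{\eta\eta}(\psi_{\xi\xi\eta}+\nu\psi_\xi)+\text{c.c.} \tag{5}$$

We work on a small disc where $o$, $\nabla o$ and $\nabla\psi$ do not vanish. There $\psi=G(o)$ with $G$ analytic. Write $G_n$ for its $n$th derivative, $A=o_{\xi\xi}$ and $S=p^2\bar A+\bar p^2A$. Then

$$\begin{aligned}
&\psi_\xi=G_1p,\qquad \psi_{\xi\xi}=G_2p^2+G_1A,\qquad \psi_{\xi\eta}=G_2P-oG_1,\\
&\psi_{\xi\xi\eta}=(G_3P-2oG_2-G_1)p+G_2A\bar p,\\
&\psi_{\xi\xi\eta\eta}=G_4P^2+G_3(S-4oP)+G_2(|A|^2+2o^2-4P)+oG_1 .
\end{aligned}$$

With $h=G_2/G_1$, $H=oh$ and $M=H+1-\nu$, Eq. (5) becomes

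$$o|A|^2-MS=(h_{oo}+hh_o)P^3-(4oh_o+oh^2+2h)P^2+o(2M-1)P .$$

From now on a dot denotes $o\,\partial_o$ and a prime denotes $s\,\partial_s$. Completing the square with $w=oA/p^2-M$ gives

$$|w|^2=N(o,s):=\alpha s+\beta+\chi/s, \tag{6}$$

$$\alpha=2M-1,\qquad\beta=M^2+2H-H^2-4\dot H,\qquad\chi=o^3(h_{oo}+hh_o).$$

Let $D=(o/p)\partial_\xi$ and $\kappa=M-\dot M$. From $\bar p_\xi=-o$ and $\bar A_\xi=-\bar p$ we find

$$Do=o,\qquad Ds=s(s+2-M-w),\qquad D\bar w=(1+2s)\bar w+\alpha s+\kappa . \tag{7}$$

In particular, $o$ and $s$ have independent gradients exactly where $w$ is not real.

Suppose first that $w$ is real throughout the disc. Then $|\nabla o|$ and $\Delta o$ are both functions of $o$. The OD contours are thus parallel curves of constant curvature, i.e. parallel lines or concentric circles. By analyticity $o$ is equivalent to $\cos qx$ or $J_0(qR)$. Equation (3) gives $z=f(x)Z(y)$ or $z=f(R)Z(\varphi)$ locally, with $f$ real. Separation of variables and analytic continuation yield (a) and (b). In (a), $Z$ has no zeros, because the Wronskian of its real and imaginary parts is a nonzero constant.

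In the remaining case we shrink the disc so that $w$ is nowhere real, and use $(o,s)$ as coordinates. For any function $F(o,s)$,

$$DF=\mathcal LF-wF',\qquad \mathcal LF:=\dot F+(s+2-M)F' .$$

Put $\sigma=w+\bar w$. Differentiating Eq. (6) gives $DN=\bar w\,D\sigma+(w-\bar w)D\bar w$. We insert Eq. (7), $w=\sigma-\bar w$ and $\bar w^2=\sigma\bar w-N$. Comparing the real coefficients of $\bar w$ and of $1$ yields two *linear* equations for the single function $\sigma(o,s)$:

$$\mathcal L\sigma=(1+2s)\sigma+N'+2(\alpha s+\kappa), \tag{8}$$

$$N\sigma'=(N'+\alpha s+\kappa)\sigma+2(1+2s)N-\mathcal LN . \tag{9}$$

We will deduce in turn that $\chi=0$, that $H$ is $0$ or $2$, and that $M$ is $1/2$ or $2/3$.

To show that $\chi=0$ we use that $o$ is defined on the whole plane. A harmonic function on $\mathbb R^3$ extends to an entire function on $\mathbb C^3$ [11]. Applied to $e^{qx_3}o(x,y)$, this shows that $o$ is entire in the independent complex variables $\xi,\eta$.

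Fix a contour of $o$ on which $\chi\ne0$ and parametrize it by $s$. The field $D-\bar D$ is tangent to it, so

$$(\ln p)'=-\frac{w+M+s}{w-\bar w},\quad(\ln\bar p)'=\frac{\bar w+M+s}{w-\bar w},\quad \xi'=\frac{-o}{p(w-\bar w)},\quad\eta'=\frac{o}{\bar p(w-\bar w)} . \tag{10}$$

Continue $\sigma$ by Eq. (9) along a path in the complex $s$ plane that avoids the zeros of $sN(\sigma^2-4N)$ and finally approaches $s=0$ radially. Continue $w,\bar w$ as the two roots of $w^2-\sigma w+N=0$, and $p,\bar p,\xi,\eta$ by Eq. (10). Bars now only label the continued functions. The identity $o_\xi o_\eta=o^2/s$ persists at the points $(\xi(s),\eta(s))$, with $o$ at its fixed nonzero value.

Near $s=0$, Eq. (9) reads $\sigma'=[-1+O(s)]\sigma+O(1)$ with holomorphic coefficients. Hence $s\sigma$ is holomorphic there. If $\sigma$ has a pole, one root has a simple pole and the other is bounded. Then $|w-\bar w|\asymp|s|^{-1}$, and Eq. (10) shows that $1/p$ and $1/\bar p$ are bounded. If $\sigma$ has no pole, then $|w-\bar w|\asymp|s|^{-1/2}$. Both logarithmic derivatives equal $-\frac12+O(|s|^{1/2})$, so $|p|\asymp|\bar p|\asymp|s|^{-1/2}$.

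In either case $\xi'$ and $\eta'$ are $O(s)$. Thus $(\xi,\eta)$ tends to a finite point while $o_\xi o_\eta\to\infty$, which is impossible for an entire function. Hence $\chi\equiv0$.

Writing $G_1=\pm g^2$, the condition $\chi=0$ becomes $g_{oo}=\lambda g$ for a constant $\lambda$. So $H=2og_o/g$ is meromorphic in the whole complex $o$ plane, and $\dot H=H-H^2/2+2\lambda o^2$. If $g$ is constant or proportional to $o$, then $H=0$ or $H=2$. Two other possibilities must be excluded.

In the *pole case*, $g$ has a zero at some complex $o\neq0$. There $H$ has a pole, and to leading order

$$\alpha\sim2H,\quad\dot\alpha\sim-H^2,\quad\beta\sim2H^2,\quad\dot\beta\sim-2H^3,\quad\kappa\sim H^2/2 .$$

In the *exponential case*, $g\propto e^{ao}$ with $a\ne0$. Then $\dot H=H=2ao$, and with $c=1-\nu<1$,

$$\alpha=2H+2c-1,\qquad\beta=c^2+2(c-1)H,\qquad\kappa=c .$$

Whenever $\alpha\neq0$, Eq. (9) is a regular linear equation for $\sigma/s^2$ in the variable $1/s$ near $s=\infty$. Each branch therefore has a convergent expansion $\sigma=\sum_{n\le2}\sigma_n(o)s^n$, and is determined by $\sigma_2$. Equations (8) and (9) become

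$$\dot\sigma_n+(2n-nM-1)\sigma_n+(n-3)\sigma_{n-1}=3\alpha\,\delta_{n,1}+2\kappa\,\delta_{n,0}, \tag{11}$$

$$(n\beta-\kappa)\sigma_n+(n-3)\alpha\sigma_{n-1}=3\alpha\,\delta_{n,2}+(M\alpha-\dot\alpha+4\beta)\delta_{n,1}+(2\beta-\dot\beta)\delta_{n,0}. \tag{12}$$

We claim that in the pole and exponential cases $\sigma$ is a polynomial in $s$. On the curve $N=0$, i.e. $s=-\beta/\alpha$, we have

$$\alpha\,\mathcal LN=Q:=\alpha\dot\beta-\dot\alpha\beta+\beta^2+(M-2)\alpha\beta .$$

As $H\to\infty$, $Q\sim6H^4$ in the pole case and $Q\sim4(c-1)H^3$ in the exponential case. The ratio $\kappa/\beta$ tends to $1/4$ and to $0$, respectively. Since these functions are meromorphic, we can shrink the range of $o$ so that $\alpha\beta Q\ne0$ and $\kappa/\beta$ is not a negative integer.

By Eq. (9), each branch of $\sigma$ continues holomorphically in $(o,s)$ along all paths in a punctured neighborhood of the curve $N=0$. Since $Q\neq0$, the vector field $\mathcal L$ is transverse to this curve. Along its orbits Eq. (8) is a linear equation with regular coefficients. Taking initial data on a small disc parallel to the curve therefore extends the branch across it.

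For fixed $o$, then, $\sigma$ continues along every path in $\mathbb C\setminus\{0\}$. It is single valued near infinity, hence everywhere. The origin is a regular singular point of Eq. (9), so $\sigma$ has at most a pole there. A lowest power $s^n$ with $n<0$ would require $n\beta=\kappa$ by Eq. (12). This proves the claim.

In the pole case, Eq. (11) with $n=0$ now gives $\sigma_0=-2M+Co$ for a constant $C$. Equation (12) with $n=0$ becomes the meromorphic identity $-\kappa\sigma_0=2\beta-\dot\beta$. At the pole its two sides behave as $H^3$ and $2H^3$, a contradiction.

In the exponential case, Eq. (12) with $n=0$ forces $c\ne0$ and $\sigma_0=-2c+2(1-c)H/c$. With $n=1$ it makes $\sigma_1$ a rational function of $H$, with

$$\sigma_1=\frac{4-3c}{c(c-1)}\,H+O(1)\qquad(H\to\infty).$$

The coefficient is nonzero because $c<1$. In Eq. (11) with $n=1$, the term $-M\sigma_1$ is then of order $H^2$ and all others are $O(H)$. This is again a contradiction. Hence $H=0$ or $H=2$.

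Now $M$ is constant, $\beta=M^2$ and $\kappa=M$. By analyticity Eq. (6) holds wherever $p\ne0$:

$$|w|^2=(2M-1)s+M^2 . \tag{13}$$

Since $s$ is unbounded, $M\ge1/2$. Suppose $M>1/2$. Equation (12) with $n=2$ and Eq. (11) with $n=2,1$ give successively

$$\sigma_1=M\sigma_2-3,\qquad\dot\sigma_2=3(M-1)\sigma_2-3,\qquad\sigma_0=M(M-1)\sigma_2-3M .$$

Equation (12) with $n=1$ then reduces to

$$(3M-2)\,[(M-1)\sigma_2-1]=0 .$$

If the second factor vanishes, the solution of Eq. (9) with this $\sigma_2$ is

$$\sigma=\frac{s^2+(3-2M)s}{M-1}-2M .$$

By analyticity this holds at every real point with $p\ne0$. For large $s$ it contradicts $\sigma^2\le4|w|^2$. Therefore $M=1/2$ or $M=2/3$.

It remains to identify the maps. The square and triangular crystals have $H=0$, and satisfy Eq. (13) with $M=1/2$ and $M=2/3$, respectively. Expanding about a maximum of their OD fields gives, in suitable axes,

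$$s\sim R^{-2},\qquad w\sim\frac{\xi^2}{2\eta^2}\ \ \text{(square)},\qquad w\sim\frac{\xi}{\sqrt3\,\eta^2}\ \ \text{(triangular)}.$$

Thus $w$ winds around zero on each small loop of constant $s$. Each crystal therefore attains every pair $(s,w)$ with large $s$ that Eq. (13) allows.

Choose a point where our unknown map has large $s$, and a point of the corresponding crystal with the same $(s,w)$. After a translation, a rotation and a rescaling of $o$, the two OD fields agree there to second order. All third derivatives are determined by lower ones. Indeed $o_{\xi\xi\eta}=-p$, and the $\xi$ derivative of Eq. (13) can be solved for $o_{\xi\xi\xi}$ because $o\bar w\ne0$. The two Taylor series coincide, and so do the fields.

Finally, up to constants, $\psi$ is $o$ if $H=0$ and $o^3$ if $H=2$. The values of $\nu=H+1-M$ are $1/2$, $1/3$, $5/2$ and $7/3$. These are the stream functions and wavelengths of (c), (d) and (e). Given $\psi$ and $\nu$, Eqs. (1) and (4) express all second derivatives of $z$ linearly through $z,z_\xi,z_\eta$, and impose one linear relation among these three. Their solution space thus has complex dimension at most two, and is spanned by the listed field and its conjugate. This completes the classification.

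We next ask whether the crystals can be attractors. Take the Swift-Hohenberg model of Ref. [4] with zero bias, critical wavenumbers $k$ and $q$, and the coupling of Eq. (2). Its amplitude equations are the gradient descent of

$$E=\left\langle-r_z|z|^2+\tfrac12|z|^4-\tfrac12r_oo^2+\tfrac14o^4+\epsilon T\right\rangle \tag{14}$$

over finite sums of plane waves on the two critical circles. Brackets denote spatial averages. *For any $r_z,r_o>0$ there is a finite $\epsilon_c$ such that, for $\epsilon>\epsilon_c$, the crystals (c) and (d), at their respective wavelength ratios and with suitable amplitudes, are linearly stable against all modes on both circles. The only neutral modes are translations and the orientation shift.* The backreaction of OP on OD is included.

For the proof, note that $T$ and its first variation vanish on the crystals. Projecting $|z|^2z$ and $o^3$ onto the critical circles gives stationary states with

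$$\big(\langle|z|^2\rangle,\langle o^2\rangle\big)=\big(\tfrac45r_z,\tfrac49r_o\big)\ \text{for (c)},\qquad\big(\tfrac35r_z,\tfrac25r_o\big)\ \text{for (d)}.$$

The second order change of the energy is $E_0+\epsilon E_1$, where $E_1=\langle[\delta(\mathbf j\cdot\nabla o)]^2\rangle\ge0$. The lattice $\Gamma$ generated by the OP wavevectors meets the critical circles only in the active wavevectors and their negatives. By periodicity, modes off $\Gamma$ decouple from modes on $\Gamma$.

A nonzero vector is a sum of two vectors of a critical circle in at most one way, and $\langle z^2\rangle=0$. For nonzero perturbations off $\Gamma$ we therefore have

$$E_0=(2\langle|z|^2\rangle-r_z)\langle|\delta z|^2\rangle+\tfrac12(3\langle o^2\rangle-r_o)\langle\delta o^2\rangle>0 .$$

The perturbations on $\Gamma$ form a finite dimensional space. By compactness of its unit sphere, it suffices to show that $E_0>0$ on the kernel of $E_1$, modulo the symmetry modes.

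Write $\psi=Co$ for the crystal. On that kernel, $\Phi=\delta\psi-C\delta o$ is constant along OD contours. In particular it is constant on the set $o=0$, which is a connected grid of straight lines. The linear part of $\Phi$ must vanish, so $\langle\delta\mathbf j\rangle=0$. For (c) this removes the perturbations $\delta z=i\sin kx$ and $\delta z=\sin ky$.

For (d) write $\delta z=\sum(a_me^{i\mathbf k_m\cdot\mathbf x}+b_me^{-i\mathbf k_m\cdot\mathbf x})$. The vanishing mean current makes all $\operatorname{Re}a_m$ equal. The waves $\pm\mathbf k_1$ occur in $\Phi$ with amplitude proportional to $|b_2-b_3|$. On a grid line parallel to $\mathbf k_1$, all other waves in $\Phi$ have frequencies $0$, $\pm k/2$ or $\pm3k/2$. Hence $b_2=b_3$, and by symmetry all $b_m$ are equal.

In both cases, subtracting symmetry modes leaves $\delta z=az+b\bar z$ with $a$ real. Then $\delta\psi\propto o$, so $\delta o$ is constant on the grid. On each cell $o$ is the Dirichlet ground state. Green's identity shows that the constant is zero, and simplicity of the ground state gives $\delta o=\lambda o$. Using $\langle|z|^2z^2\rangle=0$ and stationarity, we obtain

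$$E_0=(2a^2+|b|^2)\langle|z|^4\rangle+\operatorname{Re}\big(b^2\langle\bar z^4\rangle\big)+\lambda^2\langle o^4\rangle .$$

This is positive definite because $|\langle z^4\rangle|<\langle|z|^4\rangle$, which proves stability.

The coupling is essential. At $\epsilon=0$, shifting power between the active waves lowers $\langle o^4\rangle$ in both crystals, and lowers $\langle|z|^4\rangle$ in (d). In the triangular crystal, two separately unstable patterns therefore stabilize each other. The crystals are not ground states of Eq. (14), since perpendicular stripes also have $T=0$ and a lower energy.

The four layouts share one design. The lines $o=0$ cut the plane into squares or equilateral triangles, which belong alternately to the two eyes. Each cell contains exactly one pinwheel, located at its OD extremum. By Eq. (3), the handedness of a pinwheel is fixed by the eye that dominates its cell. In the fractured crystals, $\theta$ also jumps by $90^\circ$ across the lines $o=0$. The cell areas are $\Lambda_o^2/2$ and $\Lambda_o^2/\sqrt3$, which gives the number $\rho$ of pinwheels per area $\Lambda_z^2$:

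| crystal | $(\Lambda_z/\Lambda_o)^2$ | $\rho$ |
|---|---|---|
| square | $2$ | $4$ |
| triangular | $3$ | $3\sqrt3$ |
| fractured square | $2/5$ | $4/5$ |
| fractured triangular | $3/7$ | $3\sqrt3/7$ |

The triangular crystal has the same density as the hexagonal crystal of Ref. [4]. In the latter, only half of the pinwheels sit at OD extrema.

The classification also constrains maps that obey the rule only approximately. Fix $k,q,a>0$ and a disc $B$ around the origin. Let $(z_n,o_n)$ be smooth fields bounded by $1$, whose residuals in Eq. (1) tend to zero locally uniformly. Assume that each $z_n$ vanishes at the origin with Jacobian at least $a$ in modulus, and that $|o_n|$ reaches $a$ in every disc of radius $\Lambda_o$. *If $\int_BT\to0$, a subsequence converges locally in $C^1$ to a pair equivalent to one of the four crystals.*

Indeed, interior elliptic estimates give a convergent subsequence. Its limit is perpendicular and has a pinwheel. It is not a rosette, because $J_0$ decays. At any other wavelength ratio, solutions of Eq. (1) with these bounds therefore have $\int_BT$ bounded below by a positive constant. This includes the equal wavelengths studied in Ref. [4].

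For single-wavelength maps, then, the exact right-angle rule has three consequences. It places every pinwheel at a critical point of the OD map. It allows more than one pinwheel only in a perfect crystal. And it does so only at four wavelength ratios. None of the four densities equals the value close to $\pi$ found in experiments [12], so single-wavelength maps of that density must depart from the rule. Our theorem concerns all contours in an open set. Which maps have exact right angles on the OD borders alone remains open.
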